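# CONTINUOUS SEMIALGEBRAIC FAMILIES OF POINTED POLYHEDRAL CONES AS POSITIVE HULLS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $C$ be a continuous semialgebraic mapping on a set of dimension $n$ whose values are pointed polyhedral cones with at most $k$ extreme rays. We show that $C(x)=\operatorname{pos}W(x)$ for a continuous matrix $W$ with $k+n$ columns, even though extreme rays may split, merge, appear, and disappear. With the ambient dimension unrestricted, this bound is sharp for all $k\ge2$. The exact bound becomes $(n+1)k$ if outer semicontinuity is dropped ($k\ge2$), or if nonpointed cones with $k$ generators are admitted ($k\ge2n+3$). On $n$-dimensional parameter sets that are not semialgebraic, $k+nk/2$ columns can be needed ($k$ even). Consequences are drawn for parametric semi-infinite systems and for recourse problems.

**Key words.** positive hull, continuous selection, core outer limit, semialgebraic set, Forster–Swan theorem

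**AMS subject classifications.** 49J53, 14P10, 54C65, 90C15, 90C34

## 1. Introduction.

Let $W(x)$ be an $m\times N$ matrix that depends continuously on a parameter $x\in X$, and let
$$\operatorname{pos}W(x)=\{W(x)y \mid y\in\mathbb R^N_+\}.$$
The mapping $x\mapsto\operatorname{pos}W(x)$ is always inner semicontinuous (isc) in the sense of Painlevé–Kuratowski [11], but it need not be outer semicontinuous. Walkup and Wets [15] gave sufficient conditions for its continuity. Luc and Wets [8] went on to admit infinitely many generators, as well as generators that tend to the origin, whose directions they control by the *core outer limit*.

We ask the converse question. Given a continuous mapping $C$ whose values are polyhedral cones, call a continuous matrix $W$ with $C(x)=\operatorname{pos}W(x)$ for all $x$ a *representation* of $C$. Does a representation exist, and how many columns does it need?

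The difficulty is that a column which is nonzero at $x$ cannot serve a different direction near $x$. Each change in the set of extreme rays can therefore tie up more columns. For semialgebraic data with $k$ generators and $n$ parameters, using fresh columns for the strata of each dimension gives $(n+1)k$ columns. For isc mappings this cannot be improved in general. Our main result, Theorem 4.1, is that *for continuous semialgebraic mappings with pointed values, $k+n$ columns suffice*. Section 5 shows that this bound is sharp, and that a multiplicative lower bound appears when any one of the three hypotheses is removed. The columns must be allowed to vanish, so the representations obtained satisfy the criterion of [8] but in general cannot satisfy that of [15] (Example 2.2).

The count $k+n$ is that of the Forster–Swan theorem on generators of modules [7, 14]. For linear hulls of varying dimension, finite generation is due to Sussmann [13] and to Drager, Lee, Park, and Richardson [4]. Generic choices of generators do not help with positive hulls, because every extreme ray must be met exactly.

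When the number of extreme rays is *constant*, they form a covering space, and the bound follows by standard obstruction theory from the connectivity of the complexes $\operatorname{Hom}(K_k,K_N)$ [1]. The corresponding problem for free group actions was studied by Martinez-Figueroa [9], whose lower bound we use. The new case is that of a varying number of rays. There a purely topological argument cannot work, since the bound is false for arbitrary continuous data (Example 5.5).

## 2. Extreme rays and vanishing columns.

Throughout, $X$ is a subset of a Euclidean space and $\mathbb S$ is the unit sphere of $\mathbb R^m$. A mapping $F$ is semialgebraic when its graph $\operatorname{gph}F$ is. We put $\operatorname{pos}\emptyset=\{0\}$.

**LEMMA 2.1** (persistence of extreme rays). *Let $C:X\rightrightarrows\mathbb R^m$ be continuous, with pointed polyhedral cones as values. Let $E(x)\subset\mathbb S$ consist of the unit vectors on the extreme rays of $C(x)$. Then $E$ is isc.*

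*Proof.* Let $x^\nu\to x$ and $e\in E(x)$. Choose $u$ with $\langle u,\cdot\rangle>0$ on $C(x)\setminus\{0\}$. By outer semicontinuity, there is $\alpha>0$ with $\langle u,\cdot\rangle\ge\alpha$ on $E(x^\nu)$ for large $\nu$. By inner semicontinuity and Carathéodory's theorem,
$$e=\lim_\nu\sum_{i=1}^m a_i^\nu e_i^\nu,\qquad a_i^\nu\ge0,\quad e_i^\nu\in E(x^\nu).$$
Pairing with $u$ bounds the coefficients. Along a subsequence we get $e=\sum a_ie_i$ with $e_i=\lim e_i^\nu\in C(x)\cap\mathbb S$, and extremality forces $e_i=e$ for some $i$. This applies to every subsequence, so $\operatorname{dist}(e,E(x^\nu))\to0$. ∎

The mapping $E$ need not be outer semicontinuous, and this has the following consequence.

*Example 2.2* (necessity of vanishing columns). On $X=\{(s,t)\mid0\le s\le t\le1\}$, let
$$C(s,t)=\mathbb R^3_++\mathbb R_+\,(s,\;t-s,\;-t^2).$$
Then $C$ is continuous with pointed values. Every representation of $C$ has a column that vanishes at the origin but not throughout any neighborhood of it.

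*Detail.* The form $\langle(2,2,1),\cdot\rangle$ is positive on all nonzero generators. As $t\downarrow0$, the directions of the last generator cluster only in $\mathbb R^3_+$. This gives pointedness and continuity. For $t>0$ the last generator is extreme, being the only one with a negative third coordinate. Hence, for each $\theta\in[0,1]$, some column generates that ray along a sequence $(\theta t^\nu,t^\nu)\to0$, and its limiting direction is that of $(\theta,1-\theta,0)$. Two values of $\theta$ share a column, which must then vanish at the origin.

The conditions of [15, Theorem 2] exclude such a column; see the discussion after [8, Corollary 4.6]. By contrast, every representation of a continuous mapping with pointed values satisfies the hypotheses of [8, Theorem 4.1] along every sequence $x^\nu\to x$. The only nontrivial one concerns the core outer limit of the columns, and this cone lies in $\limsup_\nu C(x^\nu)=C(x)$.

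## 3. Extension of selections.

In this section and the next, all sets, neighborhoods, and mappings are semialgebraic, and a *selection* is a continuous semialgebraic selection. We use freely the Tarski–Seidenberg theorem, semialgebraic choice, and triangulation [3, 5]. Disjoint closed subsets of a set $Y$ are separated by a continuous function $Y\to[0,1]$ built from distances. In particular, each neighborhood of a closed set contains a closed neighborhood.

We also need Hardt's theorem [3, Theorem 9.3.2]. For a continuous $\varphi:Z\to\mathbb R$ and $Z'\subset Z$, it gives a finite subset of $\mathbb R$ such that, over each complementary interval $J$, the pair $(Z,Z')$ is homeomorphic, compatibly with $\varphi$, to the product of $J$ with the pair of fibers. In particular, $\dim\varphi^{-1}(c)\le\dim Z-1$ for all but finitely many $c$. Here $\dim\emptyset=-\infty$.

Call $F:X\rightrightarrows\mathbb R^p$ *$d$-extendable* if the following holds. Whenever $Y\subset X$ has dimension at most $d$, $A$ is closed in $Y$, and $s$ is a selection of $F$ on a neighborhood of $A$ in $Y$, there is a selection of $F$ on $Y$ that agrees with $s$ on $A$. For $d<0$ this is no condition. An *open part* of $F$ is a mapping whose graph is a relatively open subset of $\operatorname{gph}F$.

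**LEMMA 3.1** (from levels to slabs). *Let $\varphi:Y\to\mathbb R$ be continuous. Suppose that $H:Y\rightrightarrows\mathbb R^p$ has a selection on $\varphi^{-1}(c)$ for all but finitely many $c\in(0,1)$. Then it has one on $\varphi^{-1}(J)$ for some nonempty open interval $J\subset(0,1)$.*

*Proof.* Each semialgebraic set belongs to one of countably many semialgebraic families $\{B_b\}$: fix the format of a defining formula, and let $b$ be its vector of coefficients. For a given family, the pairs $(c,b)$ such that $c\in(0,1)$ and $B_b$ is the graph of a selection of $H$ on $\varphi^{-1}(c)$ form a semialgebraic set. For some family, the projection of this set to the $c$-axis is infinite, and so contains an open interval $J_0$. A semialgebraic choice $c\mapsto b(c)$ yields a semialgebraic map $s$ on $\varphi^{-1}(J_0)$, with $s(y)\in H(y)$, that is continuous on each level.

The rest is the usual passage from fiberwise to piecewise continuity; cf. [5, Chapter 6]. Let $\Gamma$ be the graph of $s/(1+|s|)$, and let $\bar\Gamma$ be its closure in $\varphi^{-1}(J_0)\times\mathbb R^p$. By Hardt's theorem, over some open interval $J\subset J_0$ each fiber of $\Gamma$ is dense in the corresponding fiber of $\bar\Gamma$. The fibers of $\Gamma$ are closed, so $\Gamma=\bar\Gamma$ over $J$. A bounded map with closed graph is continuous. Hence $s$ is continuous on $\varphi^{-1}(J)$. ∎

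The next statement is a counterpart for selections of the nerve lemma used in [2].

**LEMMA 3.2** (gluing). *Let $F$ be the union of open parts $F_1,\dots,F_q$, where $q\ge1$. If $\bigcap_{i\in I}F_i$ is $(d-|I|+1)$-extendable for every nonempty $I\subset\{1,\dots,q\}$, then $F$ is $d$-extendable.*

*Proof.* Suppose first that $q=2$, and let $Y,A,s$ be given. Choose a closed neighborhood $A_1$ of $A$ and a closed neighborhood $A_2$ of $A_1$ on which $s$ is defined. The sets
$$\{y\in A_2\mid s(y)\notin F_2(y)\},\qquad\{y\in A_2\mid s(y)\notin F_1(y)\}$$
are closed and disjoint. Take a continuous $\varphi:Y\to[0,1]$ equal to $0$ on the first and to $1$ on the second.

For all but finitely many $c\in(0,1)$, the level $\varphi^{-1}(c)$ has dimension at most $d-1$. It therefore carries a selection of $F_1\cap F_2$ that agrees with $s$ at the points of $A_1$. Apply Lemma 3.1 to the mapping equal to $\{s(y)\}$ on $A_1$ and to $F_1\cap F_2$ elsewhere. We obtain such a selection $t$ on a slab $\varphi^{-1}(J)$.

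Fix $c\in J$. Together, $s$ on $\operatorname{int}A_1$ and $t$ define a selection on a neighborhood of $A\cup\varphi^{-1}(c)$. Its values lie in $F_1$ where $\varphi\le c$ and in $F_2$ where $\varphi\ge c$. Extend it within $F_1$ to $\{\varphi\le c\}$ and within $F_2$ to $\{\varphi\ge c\}$, keeping its values on $A\cup\varphi^{-1}(c)$. The two extensions fit together.

For $q>2$, induction shows that $F'=F_1\cup\dots\cup F_{q-1}$ is $d$-extendable and that $F'\cap F_q=\bigcup_{i<q}(F_i\cap F_q)$ is $(d-1)$-extendable. The case $q=2$ now applies. ∎

**LEMMA 3.3** (localization). *Let $X$ be partitioned into finitely many sets $\sigma$. Suppose that each $\sigma$ has an open neighborhood $U$ in $X$ such that $F|_U$ has a $d$-extendable open part $F_\sigma$ coinciding with $F$ on $\sigma$. Then $F$ is $d$-extendable.*

*Proof.* After refining the partition by a triangulation, we can number its members so that each $X_i=\sigma_1\cup\dots\cup\sigma_i$ is closed in $X$. Let $Y,A,s$ be given, and suppose inductively that $s$ is defined near $A'=A\cup(Y\cap X_{i-1})$. Take a closed neighborhood $A_1$ of $A'$ and a closed neighborhood $A_2$ of $A_1$ on which $s$ is defined. With $\sigma=\sigma_i$, the set
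$$Y'=(Y\cap U)\setminus\{y\in A_2\cap U\mid s(y)\notin F_\sigma(y)\}$$
is open in $Y$ and contains $Y\cap\sigma$. On $Y'$ there is a selection of $F_\sigma$ that agrees with $s$ on $A_1\cap Y'$. Combined with $s$ on $\operatorname{int}A_1$, it gives a selection of $F$ near $A\cup(Y\cap X_i)$ that is unchanged on $A$. ∎

## 4. The representation theorem.

**THEOREM 4.1** ($k+n$ columns). *Let $X$ be semialgebraic of dimension $n$.*

(a) *If $E:X\rightrightarrows\mathbb S$ is isc and semialgebraic with $|E(x)|\le k$ for all $x$, then $x\mapsto\operatorname{pos}E(x)$ has a semialgebraic representation with $k+n$ columns.*

(b) *In particular, the same is true of every continuous semialgebraic mapping $C:X\rightrightarrows\mathbb R^m$ whose values are pointed polyhedral cones with at most $k$ extreme rays.*

We shall obtain the columns as first moments of measures carried by $E(x)$. Let $\mathcal M$ be the space of finite nonnegative measures on $\mathbb S$ supported on at most $k$ points, with the weak topology. Write $\|\lambda\|$ for the mass of $\lambda$. The moments of degree at most $2k$ determine $\lambda\in\mathcal M$, by polynomial interpolation. The moment map is also proper, since the sets $\{\lambda\in\mathcal M\mid\|\lambda\|\le a\}$ are compact. We use it to identify $\mathcal M$ homeomorphically with a semialgebraic set.

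Say that $\lambda$ *hits* $e$ if it is a positive multiple of the Dirac measure $\delta_e$. For fixed $N$, put
$$F(x)=\{(\lambda_1,\dots,\lambda_N)\in\mathcal M^N\mid\text{each }\lambda_j\text{ is carried by }E(x),\ \text{each }e\in E(x)\text{ is hit by some }\lambda_j\}.$$

The following notions keep track of the columns that are tied up. A *cluster* is an open part $G$ of $E$ with $G(x)\ne\emptyset$ for all $x$. A *prescription* $\mathcal P=(\mathcal P_1,\dots,\mathcal P_N)$ assigns to each index $j$ a finite family $\mathcal P_j$ of pairwise disjoint clusters. It defines an open part of $F$,
$$F^{\mathcal P}(x)=\{\lambda\in F(x)\mid\lambda_j(G(x))>0\text{ for all }j\text{ and all }G\in\mathcal P_j\}.$$
The index $j$ is *free* if $\mathcal P_j=\emptyset$, and it *serves* $G$ if $\mathcal P_j=\{G\}$. The *value* $v(\mathcal P)$ is the number of free indices plus the largest number of indices that serve pairwise disjoint clusters. The value does not decrease when $X$ or the clusters are made smaller.

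**PROPOSITION 4.2** (extension under prescriptions). *For $E$ as in Theorem 4.1(a) and every prescription $\mathcal P$, the mapping $F^{\mathcal P}$ is $(v(\mathcal P)-k)$-extendable.*

*Proof.* We prove this for all $X$ and $E$ with $|E(x)|\ge r_0$ on $X$, by downward induction on $r_0$. For $r_0=k+1$, the set $X$ is empty.

Partition $X$ into finitely many sets $\sigma$ with two properties. First, on $\sigma$ we have $E(x)=\{e_1(x),\dots,e_r(x)\}$, where the $e_i$ are continuous and everywhere distinct. Second, for each cluster $G$ occurring in $\mathcal P$, the set $I(G)=\{i\mid e_i(x)\in G(x)\}$ does not depend on $x\in\sigma$.

Fix $\sigma$. Let $\operatorname{gph}K_i$ consist of the points of $\operatorname{gph}E$ that are strictly closer to $\operatorname{gph}e_i$ than to each other $\operatorname{gph}e_{i'}$ and that lie in $\operatorname{gph}G$ whenever $i\in I(G)$. The $K_i$ are disjoint open parts of $E$, and $K_i(x)=\{e_i(x)\}$ on $\sigma$. Since $E$ is isc,
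$$U=\{x\mid K_i(x)\ne\emptyset\text{ for }i=1,\dots,r\}$$
is an open neighborhood of $\sigma$. Over $U$, the $K_i$ are clusters.

Replace each cluster $G$ of $\mathcal P$ by $\bigcup_{i\in I(G)}K_i$. This gives a prescription over $U$ of value at least $v(\mathcal P)$. It defines an open part of $F^{\mathcal P}|_U$ that coincides with $F^{\mathcal P}$ on $\sigma$. By Lemma 3.3, it therefore suffices to treat prescriptions over $U$ whose clusters are unions of $K_i$'s. From now on $\mathcal P$ denotes such a prescription and $v$ its value. Call $\mathcal P$ *elementary* if each of its clusters is a single $K_i$.

CLAIM 1. *The assertion holds if $\mathcal P$ is elementary and every $K_i$ is served.*

Let $Y\subset U$ have dimension at most $v-k$, let $A$ be closed in $Y$, and let $\lambda$ be a selection of $F^{\mathcal P}$ near $A$. Take a closed neighborhood $A_1$ of $A$ and a closed neighborhood $A_2$ of $A_1$ on which $\lambda$ is defined. Put
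$$\Sigma=\{y\in Y\mid|E(y)|=r\},\qquad Y'=Y\setminus\Sigma.$$
The function $|E(\cdot)|$ is lower semicontinuous and at least $r$ on $U$, so $\Sigma$ is closed in $Y$. On $Y'$ we have $|E|\ge r+1>r_0$, and the induction hypothesis applies there. We may thus assume that $\Sigma\ne\emptyset$. For $z\in\Sigma$, the set $K_i(z)$ is a single point, again denoted by $e_i(z)$. It depends continuously on $z$, because $K_i$ is isc.

We first shrink the clusters so that they contract to points at $\Sigma$. Let $\rho=\operatorname{dist}(\cdot,\Sigma)$ and
$$D_i(y,e)=\min\{1,\operatorname{dist}((y,e),\operatorname{gph}(e_i|_\Sigma))\}.$$
The continuity of $e_i$ on $\Sigma$ gives
$$y^\nu\to z\in\Sigma,\quad D_i(y^\nu,e^\nu)\to0\quad\Longrightarrow\quad e^\nu\to e_i(z).\tag{4.1}$$

For $y\in Y$, let $h(y)$ be the least $t\in[0,1]$ such that, for every $i$, the set $\{e\in K_i(y)\mid D_i(y,e)\le t\}$

- is nonempty, and
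- if $y\in A_2$, has positive $\lambda_j(y)$-measure for each $j$ with $K_i\in\mathcal P_j$.

Then $h(y)\to0$ as $y\to z\in\Sigma$. For the first requirement, this follows from inner semicontinuity. The second matters near $z$ only if $z\in A_2$. In that case $\lambda_j(z)$ charges $e_i(z)$, and $\lambda_j$ is continuous.

For $y\in Y'$, set
$$\eta(y)=\rho(y)+\frac1{\rho(y)}\sup_{y'\in Y}\big(\rho(y)h(y')-|y-y'|\big).$$
The supremum is a Lipschitz function of $y$, so $\eta$ is continuous. Taking $y'=y$ shows that $\eta>h$. Only points with $|y-y'|\le\rho(y)$ matter in the supremum, so $\eta(y)\to0$ as $y\to z\in\Sigma$. On $Y'\times\mathbb S$, define the continuous functions
$$\theta_i(y,e)=\max\{\eta(y)-D_i(y,e),0\}\cdot\min\{1,\operatorname{dist}((y,e),\operatorname{gph}E\setminus\operatorname{gph}K_i)\}.$$
Then
$$K_i'(y)=\{e\in E(y)\mid\theta_i(y,e)>0\}=\{e\in K_i(y)\mid D_i(y,e)<\eta(y)\}$$
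is a cluster over $Y'$.

Let $\mathcal P'$ be obtained by replacing each $K_i$ by $K_i'$. Its value is at least $v$. Because $\eta>h$, the map $\lambda$ is a selection of $F^{\mathcal P'}$ on $A_2\cap Y'$. The induction hypothesis provides a selection $\lambda'$ of $F^{\mathcal P'}$ on $Y'$ that agrees with $\lambda$ on $A_1\cap Y'$.

We now reweight $\lambda'$ so that it extends to $\Sigma$. For free $j$, put
$$\mu_j=\frac{\rho\,\lambda_j'}{1+\|\lambda_j'\|}\ \text{ on }Y',\qquad\mu_j=0\ \text{ on }\Sigma.$$
For the other $j$, put
$$\mu_j=\sum_{i:\,K_i\in\mathcal P_j}\frac{\theta_i\lambda_j'}{\|\theta_i\lambda_j'\|}\ \text{ on }Y',\qquad\mu_j=\sum_{i:\,K_i\in\mathcal P_j}\delta_{e_i}\ \text{ on }\Sigma.$$
Here $\theta_i\lambda'_j$ has density $\theta_i(y,\cdot)$ with respect to $\lambda'_j(y)$, and the denominators are positive because $\lambda'$ obeys $\mathcal P'$. The $i$th term is a probability measure on $K_i'(y)$. By (4.1), it tends to $\delta_{e_i(z)}$ as $y\to z\in\Sigma$. Thus $\mu$ is continuous on $Y$ and obeys $\mathcal P$.

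On $Y'$, the measure $\mu_j$ hits whatever $\lambda_j'$ hits. On $\Sigma$, the point $e_i$ is hit by $\mu_j$ for any $j$ that serves $K_i$. Hence $\mu$ is a selection of $F^{\mathcal P}$ on $Y$.

It remains to restore the values on $A$. Suppose that $y\in A_1$ and that $\lambda_j(y)$ hits $e$. Then $\mu_j(y)$ is a nonnegative multiple of $\delta_e$. For $y\in Y'$, this holds because $\lambda'(y)=\lambda(y)$. For $y\in\Sigma$ and $e=e_i(y)$, it holds because necessarily $\mathcal P_j\subset\{K_i\}$.

Take a continuous $\psi:Y\to[0,1]$ equal to $1$ on $A$ and to $0$ outside $\operatorname{int}A_1$. Then $\psi\lambda+(1-\psi)\mu$ is continuous on $Y$ and obeys $\mathcal P$. It hits everything that $\lambda$ hits where $\psi>0$, and it equals $\mu$ elsewhere. It is the required extension, and Claim 1 is proved.

CLAIM 2. *The assertion holds for every elementary $\mathcal P$.*

Here $v$ is the number of free indices plus the number of served $K_i$. We use induction on the number of unserved $K_i$, starting from Claim 1. Let $K_i$ be unserved. If no index is free, then $v<r\le k$, and there is nothing to prove.

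Otherwise, let $x\in U$ and $\lambda\in F^{\mathcal P}(x)$. Some $\lambda_j$ hits a point of $K_i(x)$. This forces $\mathcal P_j\subset\{K_i\}$, so $j$ is free. Consequently $F^{\mathcal P}$ is the union, over the free $j$, of the open parts defined by $\lambda_j(K_i(x))>0$. An intersection of $q$ of these parts is given by an elementary prescription with $q$ fewer free indices and one more served cluster. Its value is $v-q+1$, so it is $(v-k-q+1)$-extendable by induction. Lemma 3.2 proves the claim.

CLAIM 3. *The assertion holds whenever the clusters of $\mathcal P$ are unions of $K_i$'s.*

Let $c(G)$ be the number of $K_i$'s contained in $G$. We use induction on $\sum_j\sum_{G\in\mathcal P_j}(c(G)-1)$, starting from Claim 2. Suppose that $G\in\mathcal P_j$ is the disjoint union of two nonempty unions $G',G''$ of $K_i$'s. Then $F^{\mathcal P}$ is the union of the two open parts obtained by replacing $G$ in $\mathcal P_j$ by $G'$ or by $G''$. Both prescriptions have value at least $v$. The intersection of the two parts is obtained by replacing $G$ by the pair $G',G''$, which lowers the value by at most one. The induction parameter is smaller for all three prescriptions, and Lemma 3.2 completes the proof. ∎

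*Proof of Theorem* 4.1. Let $N=k+n$ and let all indices be free. By Proposition 4.2, $F$ is $n$-extendable. Taking $Y=X$ and $A=\emptyset$ gives a selection $\lambda$ of $F$ on $X$. The columns
$$w_j(x)=\int e\;\lambda_j(x)(de)$$
are continuous and semialgebraic. They belong to $\operatorname{pos}E(x)$ and include a positive multiple of every $e\in E(x)$. This proves (a), and (b) follows from Lemma 2.1. ∎

*Remark* 4.3. An additive bound persists when the lineality space $L(x)$ has constant dimension $l\ge1$. Let $C$ be continuous and semialgebraic, with values generated by $k$ vectors. Then $L$ is outer semicontinuous and of constant dimension, hence continuous. The pointed cone $C\cap L^\perp$ is outer semicontinuous as an intersection, and isc as the projection of $C$. It has at most $k-l-1$ extreme rays, so $k-l-1+n$ columns generate it. The vector bundle $L$ is spanned by $l+n$ continuous sections, and adjoining the negative of their sum spans it positively. Thus $k+2n$ columns suffice. We do not know whether $k+n$ do.

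## 5. Sharpness and the role of the hypotheses.

The lower bounds in this section apply to all continuous representations, semialgebraic or not.

*Example* 5.1 (sharpness). For all $k\ge2$ and $n\ge0$, there is a mapping as in Theorem 4.1(b), for a suitable $m$, that needs $k+n$ columns.

*Detail.* Let $T$ be the join of $n+1$ copies of the cyclic group $\mathbb Z_k$. Realize it, by radial projection, in the unit sphere of $\mathbb R^{k(n+1)}$. The group acts freely on $T$ by permuting coordinates. By [9, Theorem 3.4], an open cover of $T$ by sets $V_j$ with $V_j\cap gV_j=\emptyset$ for all $g\ne1$ has at least $k+n$ members.

Let $X=T/\mathbb Z_k$, realized as the compact semialgebraic set of measures $\sum_g\delta_{gy}$. It has dimension $n$. Put $C([y])=\operatorname{pos}\{(1,gy)\mid g\in\mathbb Z_k\}$. This mapping is continuous, its values are pointed, and all $k$ generators are extreme. For any representation, the sets
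$$V_j=\{y\in T\mid\langle w_j([y]),(0,y-gy)\rangle>0\text{ for all }g\ne1\}$$
form a cover of the kind described.

To assess the hypotheses, we record what stratification alone provides.

**PROPOSITION 5.2** ($(n+1)k$ columns). *Let $X$ be semialgebraic of dimension $n$, and let $C$ be an isc semialgebraic mapping whose values are cones generated by at most $k$ vectors. Then $C$ has a representation with $(n+1)k$ columns.*

*Proof.* Choose semialgebraic generators $g_1,\dots,g_k$, and triangulate $X$ so that they are continuous on each open simplex. Let $X^d$ be the union of the open $d$-simplices. It is closed in the open set $\Omega_d=X\setminus\bigcup_{i<d}X^i$, and each $g_j$ is continuous on it. By Michael's theorem [10], a continuous selection of an isc mapping with nonempty closed convex values extends from a closed subset of a metric space to the whole space. So $g_j|_{X^d}$ extends to a continuous $w$ on $\Omega_d$ with $w(x)\in C(x)$. Multiply $w$ by $\min\{1,\operatorname{dist}(\cdot,X\setminus\Omega_d)\}/(1+|w|)$ and extend it by zero. Doing this for $j=1,\dots,k$ and $d=0,\dots,n$ gives the representation. ∎

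*Example* 5.3 (without outer semicontinuity). For $k\ge2$, the bound of Proposition 5.2 is attained by a mapping with pointed values.

*Detail.* Take full-dimensional simplicial cones $C_0,\dots,C_n$ in $\mathbb R^k$ with $C_i\setminus\{0\}\subset\operatorname{int}C_{i+1}$. On $[0,1]^n$, let $C(x)=C_i$ when $x$ has exactly $i$ nonzero coordinates. This mapping is isc. At $x=0$, at least $k$ columns are nonzero. Suppose that $(i+1)k$ columns are nonzero at a point with $i<n$ nonzero coordinates, and make one more coordinate slightly positive. These columns remain in $\operatorname{int}C_{i+1}$, so $k$ others must generate the extreme rays of $C_{i+1}$.

*Example* 5.4 (without pointedness). For $k\ge2n+3$, the bound of Proposition 5.2 is attained by a continuous mapping.

*Detail.* Let $q>3(n+1)k^2$, and let $X$ be the product of $n$ stars with $q$ arms each. The $i$th coordinate of $x$ is described by an arm $\alpha_i$ and a distance $t_i\in[0,1]$ from the center. Take linear forms $\ell,a_{i\alpha},b_{i\alpha}$ on $\mathbb R^{k-1}$ with algebraically independent coefficients. Let $C(x)$ be defined by
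$$\ell\ge0,\qquad\ell+t_ia_{i\alpha_i}\ge0,\qquad\ell+t_ib_{i\alpha_i}\ge0\qquad(i=1,\dots,n).$$
The coefficients are continuous in $x$, and the system always has a strict solution, so $C$ is continuous.

After repetitions are deleted, $p\le2n+1\le k-2$ linearly independent inequalities remain. Thus $C(x)\cong\mathbb R^p_+\times\mathbb R^{k-1-p}$, and $k$ vectors generate it. Conversely, every generating set contains $k$ nonzero vectors each of which satisfies at most one of the $p$ inequalities strictly. Indeed, $k-p$ vectors are needed in the lineality space, and one more is needed for each extreme ray of $\mathbb R^p_+$.

Suppose that a representation has fewer than $(n+1)k$ columns. At $t=0$, at least $k$ of them are nonzero. Suppose that $ik$ are nonzero at a point with $t_i=\dots=t_n=0$. A nonzero vector annihilates at most $k-2$ of the forms $a_{i\alpha}$, $\alpha=1,\dots,q$. The same holds for the $b_{i\alpha}$ and for the $a_{i\alpha}-b_{i\alpha}$. So there is an arm $\alpha$ for which none of these three forms vanishes on any of the $ik$ columns. This remains true after a short move along that arm.

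For $t_i>0$, however, a vector that annihilates two of $\ell$, $\ell+t_ia_{i\alpha}$, $\ell+t_ib_{i\alpha}$ annihilates one of the three forms. Hence $k$ further columns are nonzero. After $n$ steps, $(n+1)k$ columns are nonzero, a contradiction.

*Example* 5.5 (without semialgebraicity). For $k=2p$, there is a continuous mapping on a set of covering dimension $n$, with pointed polyhedral values having at most $k$ extreme rays, that needs at least $(n+2)p=k+nk/2$ columns.

*Detail.* In $(\mathbb R^{n+1})^p$, consider the origin and all points $y=(y_1,\dots,y_q,0,\dots,0)$, $1\le q\le p$, such that $y_1,\dots,y_{q-1}$ are rational vectors and $|y_q|$ is a positive rational number. Let $X$ be the image of this set under $y\mapsto(y_iy_i^{\top})_{i\le p}$. It is the union of a point and countably many copies of $\mathbb{RP}^n$, so it has dimension $n$ by the countable sum theorem. Let
$$C=\operatorname{pos}\{(1,\pm y_i)\mid i=1,\dots,p\}\subset\mathbb R\times(\mathbb R^{n+1})^p,$$
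where $y_i$ is placed in the $i$th block. This is a continuous mapping on $X$ with pointed values.

Given a representation, call a column *tilted* where its component in $(\mathbb R^{n+1})^p$ is nonzero. Suppose that the columns in a set $J$, with $|J|=(q-1)(n+2)$, are tilted at a rational point $y$ with $y_q=\dots=y_p=0$. Replace $y_q$ by $\varepsilon u$, where $u\in S^n$ and $\varepsilon>0$ is small and rational. The columns in $J$ stay tilted and cannot generate the extreme rays through $(1,\pm\varepsilon u)$.

Consequently the open sets
$$V_j=\{u\in S^n\mid\langle q\text{th block of }w_j,\;u\rangle>0\},\qquad j\notin J,$$
cover $S^n$. None contains an antipodal pair, since $w_j$ is even in $u$. For such a cover, Ky Fan's theorem [6] (see also [12]) provides a point $u$ such that $n+2$ of the sets contain $u$ or $-u$. By openness, $u$ can be taken rational. At the resulting point, $q(n+2)$ columns are tilted. Induction up to $q=p$ gives the assertion.

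## 6. Application: Semi-infinite programs.

Both applications rest on the following reduction of an infinite set of generators to a finite one.

**LEMMA 6.1** (compact sets of generators). *Let $X$ be semialgebraic of dimension $n$, and fix $e_0\in\mathbb S$. Let $D:X\rightrightarrows\mathbb R^m$ be continuous, semialgebraic, and locally bounded, with nonempty compact values. Suppose that, for each $x$,*

(a) *some linear form is positive on $D(x)\cup\{e_0\}$;*

(b) *$C(x)=\operatorname{pos}(D(x)\cup\{e_0\})$ has at most $k$ extreme rays other than $\mathbb R_+e_0$.*

*Then $C(x)=\operatorname{pos}W(x)+\mathbb R_+e_0$ for a continuous semialgebraic matrix $W$ with $k+n$ columns.*

*Proof.* The form in (a) stays positive on $D(x')$ for $x'$ near $x$. Locally, therefore, $C$ is the cone over a continuous, bounded family of compact convex sets in a hyperplane that misses the origin. So $C$ is continuous with closed pointed values, which are polyhedral by (b). With $E$ as in Lemma 2.1, the mapping $x\mapsto E(x)\setminus\{e_0\}$ is isc, and Theorem 4.1(a) applies to it. ∎

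Let $T$ be a nonempty compact semialgebraic set, and let $a:X\times T\to\mathbb R^d$ and $\beta:X\times T\to\mathbb R$ be continuous and semialgebraic. Consider the feasible sets
$$S(x)=\{u\in\mathbb R^d\mid\langle a(x,t),u\rangle+\beta(x,t)\le0,\ t\in T\}.$$

**PROPOSITION 6.2** (global finite reduction). *Let $X$ be semialgebraic of dimension $n$. Suppose that, for every $x$, the Slater condition holds and $S(x)$ is a polyhedron with at most $k$ facets. Then there are continuous semialgebraic functions $a_j,\beta_j$ on $X$ such that*
$$S(x)=\{u\mid\langle a_j(x),u\rangle+\beta_j(x)\le0,\ j=1,\dots,k+n\}\qquad\text{for all }x\in X.$$

*Proof.* Take $D(x)=\{(a(x,t),\beta(x,t))\mid t\in T\}$ and $e_0=(0,-1)$. If $\bar u$ is a Slater point, then $-(\bar u,1)$ verifies condition (a) of Lemma 6.1. The negative polar of $C(x)$ is the closed cone generated by $S(x)\times\{1\}$. This cone is full-dimensional. Its facets correspond to those of $S(x)$, with possibly one more whose normal is $e_0$. Hence condition (b) holds, and the columns of $W$ furnish the pairs $(a_j,\beta_j)$. ∎

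No regularity is required of the active indices, and the number of facets may vary with $x$. At some parameters, some of the new inequalities may reduce to $0\le0$.

## 7. Application: Stochastic programs.

Let the random data $\xi$ range over a semialgebraic set $\Xi$ of dimension $n$. Consider a recourse problem in the form of a generalized linear program, as in [8, section 6], but with a random set of activities $D(\xi)\subset\mathbb R\times\mathbb R^m$:
$$Q(\xi,z)=\inf\Big\{\sum_jq_jy_j\ \Big|\ \sum_jy_jt^j=z,\ (q_j,t^j)\in D(\xi),\ y_j\ge0\Big\},$$
where the sums are finite.

**PROPOSITION 7.1** (an equivalent linear recourse problem). *Let $D$ be continuous, semialgebraic, and locally bounded, with nonempty compact values. Suppose that, for every $\xi\in\Xi$,*

(a) *there is $\pi$ with $\langle\pi,t\rangle<q$ for all $(q,t)\in D(\xi)$;*

(b) *the epigraph of $Q(\xi,\cdot)$ has at most $k$ nonvertical extreme rays.*

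*Then there are continuous semialgebraic $q:\Xi\to\mathbb R^{k+n}$ and $W:\Xi\to\mathbb R^{m\times(k+n)}$ such that*
$$Q(\xi,z)=\inf\{\langle q(\xi),y\rangle\mid W(\xi)y=z,\ y\ge0\}\qquad\text{for all }\xi\text{ and }z.$$

*Proof.* Take $e_0=(1,0)$. The form $(1,-\pi)$ is positive on the compact set $D(\xi)\cup\{e_0\}$. The positive hull of this set is therefore closed, and it equals the epigraph of $Q(\xi,\cdot)$, with the cost written as the first coordinate. Apply Lemma 6.1, and let $q$ be the first row of the resulting matrix and $W$ the remaining rows. ∎

The identity holds at every $\xi$ and includes the value $+\infty$. The reduction thus preserves the expected recourse function and the induced constraints for all probability measures on $\Xi$ at once.
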